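# Correcting More Than Three Errors with Two-Bit Message Passing Decoders on Expanding LDPC Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study guaranteed error correction by two-bit message passing for LDPC codes with column weight $\gamma\ge4$ and no 4-cycles. For $\gamma=4$, Sassatelli, Chilappagari, Vasic and Declercq corrected three errors in three iterations under five expansion conditions. Using update rules that vary with the iteration, we correct any number $t\ge3$ of errors. It suffices that sets of $s\le t$ variable nodes have more than $(\gamma+1)s/2$ neighbors, and that sets of $s\le K$ variable nodes have more than $\gamma s/2$. Here $K$ is exponential in $t$ for $\gamma=4$ and doubly exponential otherwise. Under the second condition alone, we determine which error configurations can be guaranteed correctable, and show that in this respect two bits do as well as any symmetric decoder with a parallel schedule. For every large admissible number of checks, we obtain codes of the greatest length allowed by girth six on which five errors ($\gamma=4$), or any fixed number of errors ($\gamma\ge5$), are corrected. Finally, for three errors in three iterations, two of the five known conditions suffice, and neither can be lowered.

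## I. Introduction

On the binary symmetric channel (BSC), the lightest error patterns that defeat an iterative decoder govern the error floor of a low-density parity-check (LDPC) code [1]. Most guarantees on their weight come from expansion of the Tanner graph. Write $s\to z$ for the condition that every set of $s$ variable nodes has at least $z$ neighbors, and let $\gamma$ be the column weight. Sipser and Spielman [2] analyzed bit flipping when sets of $s$ variables have more than $3\gamma s/4$ neighbors, and Burshtein and Miller [3] carried such arguments over to message passing. Feldman *et al.* [4] lowered the factor $3/4$ to $2/3+1/(3\gamma)$ for linear programming decoding. Viderman [5] reached $2/3-1/(6\gamma)$ with a combinatorial algorithm.

For codes of very high rate these hypotheses are restrictive, and one looks for weak conditions that guarantee a fixed number of corrections. Take $\gamma=4$ and girth six. Chilappagari *et al.* [6] proved that a Gallager B decoder with varying thresholds corrects three errors in four iterations under $4\to11$, $5\to12$, $6\to14$, $7\to16$ and $8\to18$. Sassatelli *et al.* [7] introduced two-bit decoders. Their main theorem states that one of these corrects three errors in three iterations under
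$$4\to11,\quad 5\to12,\quad 6\to14,\quad 8\to16,\quad 9\to18. \tag{1}$$
They left open the extension to more errors, and the question of which rates such conditions allow. The later guarantees for finite alphabet decoders [8] and two-bit bit flipping [9] concern column weight three.

This paper makes the following contributions.

(a) For $\gamma\ge4$ and $t\ge3$, we give a two-bit decoder that corrects $t$ errors on graphs without 4-cycles, whatever the check degrees. Sets of $s\le t$ variables must have more than $(\gamma+1)s/2$ neighbors. Larger sets, up to an explicit size, need only have more than $\gamma s/2$, the familiar condition that excludes stopping sets.

(b) Under the latter condition alone, we characterize the error configurations whose correction can be guaranteed. The converse covers all symmetric decoders with a parallel schedule, including belief propagation.

(c) For three errors in three iterations, we reduce (1) to $4\to11$ and $6\to14$. No symmetric decoder allows either condition, or the number of iterations, to be lowered.

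(d) For large admissible numbers of checks, five errors for $\gamma=4$, and any fixed number for $\gamma\ge5$, can be corrected at the highest design rate compatible with girth six.

Several ingredients are borrowed. Erasure messages and iteration-dependent channel weights go back to Richardson and Urbanke [10], and [7] computes thresholds for a two-bit decoder with such weights. Enlarging a set of suspect variables and then decoding it as erasures is the idea of Viderman [5]. His analysis uses expansion to show that the suspect set stops growing. Under our hypotheses it may grow to the whole graph, so we interrupt the growth and analyze the set obtained. The erasure stage is the usual peeling argument [11]. The converses use the inability of local algorithms to distinguish a graph from its covers [12], [13]; related symmetry arguments appear for quantum codes in [14], [15]. The division of three-error patterns into cases follows [6], [7].

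Section II defines the decoders. Section III treats $t$ errors and Section IV three errors. Section V derives the consequences for the rate. The proofs of necessity are in the Appendix.

## II. The two-bit decoders

All Tanner graphs have variable degree $\gamma$ and arbitrary check degrees. For a set $X$ of variables, $\mathcal N(X)$ is the set of adjacent checks. Let $E$ be the set of variables received in error and $U\subseteq\mathcal N(E)$ the set of unsatisfied checks. Variables outside $E$ are called *correct*. Put $\sigma_c=-1$ for $c\in U$ and $\sigma_c=1$ otherwise.

In iteration $j$, variable $v$ sends $\omega_j(v,c)$ to check $c$, and then $c$ sends $\varpi_j(c,v)$ to $v$. The alphabet is $\{-S,-W,W,S\}$, with $\pm S$ *strong* and $\pm W$ *weak*. We record signs **relative to the received bit**: a message on an edge at $v$ is positive if it agrees with the bit received at $v$. The check rule of [7], which both our decoders use, then reads
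$$\operatorname{sign}\varpi_j(c,v)=\sigma_c\prod_{w\ne v}\operatorname{sign}\omega_j(w,c),$$
and $\varpi_j(c,v)$ is strong exactly when all the messages in the product are strong. The *inputs* of $\omega_j(v,c)$ are the $\gamma-1$ messages $\varpi_{j-1}(c',v)$ with $c'\ne c$. A decision either keeps or *flips* the received bit.

**Decoder $\mathcal A$** ($\gamma=4$). This is the voting rule of [7] with
$$S=7,\qquad W=2,\qquad (C_1,C_2,C_3)=(7,10,13).$$
Initially $\omega_1=W$, and all messages $\varpi_1$ are weak (by convention, also at checks of degree one). For $j=2,3$, let $z$ be $C_{j-1}$ plus the sum of the inputs. Then $\omega_j(v,c)$ is negative exactly when $z<0$, and strong exactly when $|z|\ge S$. Finally, $v$ is flipped when $C_3+\sum_c\varpi_3(c,v)<0$.

**Decoder $\mathcal B_t$** ($\gamma\ge4$, $t\ge3$). Put $\ell=2t-3$ and start with $\omega_1=S$.

- For $2\le j\le\ell$, send $W$ if at least two inputs differ from $S$. Otherwise send $S$.
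- For $j>\ell$, if there are strong inputs and they are all equal, send their common value. Otherwise send $W$.

A decision at iteration $j\ge\ell$ flips $v$ when $v$ receives $-S$ from some check.

For the converses, a *symmetric decoder* is any decoder, over any alphabet, of the following form:

- $\omega_j(v,c)$ is a function of $j$ and the multiset of its inputs;
- $\varpi_j(c,v)$ is a function of $j$, $\sigma_c$ and the multiset $\{\omega_j(w,c):w\neq v\}$;
- the decision to flip $v$ is a function of $j$ and the multiset of messages that $v$ receives.

With relative signs, a parallel schedule and ties resolved in favor of the received bit, this includes Gallager A/B, min-sum, belief propagation and the decoders of [7].

A coloring of the nodes is *equitable* if nodes of the same color are of the same kind, have the same number of neighbors of each color and, if they are checks, have the same $\sigma_c$.

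**Lemma 1.** *If an equitable coloring gives an error and a correct variable the same color, no symmetric decoder corrects $E$ at any iteration.*

*Proof.* By induction on $j$, each message depends only on $j$ and the colors of its sender and receiver. Variables of one color are therefore all flipped or all kept. ∎

## III. Guaranteed weight-$t$ error correction

**Definition 1.** A Tanner graph is *$K$-expanding* if it has no 4-cycles and $|\mathcal N(X)|>\gamma|X|/2$ whenever $1\le|X|\le K$.

Counting edges shows that every such $X$ has a check with exactly one neighbor in $X$.

**Definition 2.** Let $R_0=U$. For $i\ge1$, let $E_i$ consist of the errors outside $E_1\cup\dots\cup E_{i-1}$ that have at least two checks in $R_{i-1}$, and put $R_i=R_{i-1}\cup\mathcal N(E_i)$. The set $E$ is *traceable* if the layers $E_i$ exhaust it.

Traceability depends only on the *configuration* of $E$, that is, the subgraph on $E\cup\mathcal N(E)$.

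**Theorem 1.** *Let $\gamma\ge4$ and $t\ge3$. Put $K=t\,2^{2t-1}$ if $\gamma=4$, and $K=(\gamma^2t)^{4^{t-2}}$ if $\gamma\ge5$. On a $K$-expanding graph, $\mathcal B_t$ corrects every traceable set of at most $t$ errors within $K$ iterations. If also*
$$s\to\lfloor(\gamma+1)s/2\rfloor+1\qquad(1\le s\le t), \tag{2}$$
*then it corrects every set of at most $t$ errors.*

For $\gamma=4$, condition (2) is automatic for $s\le3$. It reads $4\to11$, $5\to13$ and $6\to16$ for $s=4,5,6$. As in [7], necessity means that a counterexample graph exists once a hypothesis is relaxed.

**Theorem 2.**

*(a) Let $\gamma\ge4$, and let the configuration of $E$ be $|E|$-expanding but not traceable. For every $K$, it is contained in a $K$-expanding graph on which no symmetric decoder corrects $E$.*

*(b) Let $\gamma=4$ and $t\in\{4,5,6\}$, and lower the bound in (2) by one for $s=t$. For every $K$, some $K$-expanding graph satisfies the resulting conditions and has a set of $t$ errors that no symmetric decoder corrects. For $t=6$ the graph can also satisfy $s\to2s+3$ for $2\le s\le K$.*

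*(c) Let $\gamma=4$ and let $t$ be sufficiently large. Some $\lceil2^{t/5}\rceil$-expanding graph has a traceable set of at most $t$ errors that no symmetric decoder corrects.*

Theorem 2 is proved in the Appendix.

*Proof of Theorem 1.* We may assume $1\le|E|\le t$. Let $F$ be the set of errors outside $E_1\cup\dots\cup E_{i-1}$. A check with exactly one neighbor in $F$ is unsatisfied or adjacent to an earlier layer, so it lies in $R_{i-1}$. This has two consequences.

First, if (2) holds and $F\ne\emptyset$, there are at least $2|\mathcal N(F)|-\gamma|F|>|F|$ such checks. Some member of $F$ has two of them, so $E_i\ne\emptyset$. Thus (2) makes $E$ traceable, and we assume from now on that $E$ is traceable.

Second, if $|F|\le3$, every member of $F$ has at least $\gamma-2\ge2$ such checks, so $E_i=F$. Hence the number $h$ of nonempty layers is at most $t-2$.

**Lemma 2.** *At iteration $\ell$, all messages sent by errors are weak. From iteration $\ell$ on, every strong message on an edge at $v$ is right: it is negative if $v\in E$ and positive otherwise.*

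*Proof.* Say that $c$ *alarms* $v$ at iteration $j\le\ell$ if $\varpi_j(c,v)\ne S$. Variables send only positive messages during these iterations. So $c$ alarms $v$ exactly when $c\in U$ or another variable sends $W$ to $c$. By induction, alarms and weak messages, once present, persist through iteration $\ell$.

We first show that each $v\in E_i$ is alarmed at iteration $i$ by all its checks in $R_{i-1}$. It then sends $W$ at iteration $i+1$ to all its checks outside $R_{i-1}$. Checks in $U$ always alarm. Any other $c\in R_{i-1}$ lies in $R_k\setminus R_{k-1}$ for some $k<i$. By induction, it receives $W$ from a member of $E_k$ at iteration $k+1\le i$, as required.

Next we show, by downward induction on $i$, that each $v\in E_i$ is alarmed by all its checks at iteration $2h+1-i$. Only checks $c\notin R_{i-1}$ need attention. Such a check is satisfied, so it has a second erroneous neighbor $w$, and $w\in E_k$ with $k\ge i$. If $k=i$, then $w$ sends $W$ to $c$ at iteration $i+1\le2h+1-i$. If $k>i$, then $w$ sends $W$ on all its edges at iteration $2h+2-k\le2h+1-i$.

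Thus all errors send only $W$ at iteration $2h+1\le\ell$, and hence at iteration $\ell$. The strong messages $\omega_\ell$ therefore come from correct variables and are right. A check whose inputs are all right produces a right message. After iteration $\ell$, a variable sends a strong message only by copying a strong input. The second assertion follows by induction. ∎

Let the decoder run indefinitely, and let $T\supseteq E$ be the set of variables that ever send a weak message.

**Lemma 3.** *Suppose that $T$ is partitioned into $T_1,\dots,T_k$ so that each $v\in T_i$ has a check $c_v$ whose other neighbors in $T$ all lie in earlier classes. Then the decision is correct from iteration $\ell+k-1$ on.*

*Proof.* We claim that $\varpi_j(c_v,v)$ is strong for $v\in T_i$ and $j\ge\ell+i-1$. Neighbors of $c_v$ outside $T$ always send strong messages. Let $w\in T_a$, $a<i$, be a neighbor of $c_v$. Then $c_w\ne c_v$, because $c_w$ is not adjacent to $v$. By induction $\varpi_{j-1}(c_w,w)$ is strong, so $\omega_j(w,c_v)$ is strong by Lemma 2. This proves the claim. By Lemma 2, every error now receives $-S$ and no correct variable does. ∎

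It remains to construct the partition. For $v\in T\setminus E$, let $\tau(v)\ge2$ be the first iteration at which $v$ sends a weak message. List $T\setminus E$ in nondecreasing order of $\tau$. A check of a listed variable is *old* if it is adjacent to $E$ or to an earlier variable of the list, and *new* otherwise. The update rules and Lemma 2 give the following fact.

$(*)$ If $\tau(v)\le\ell$, at least two checks of $v$ are adjacent to $E$ or to a listed variable with strictly smaller $\tau$. If $\tau(v)>\ell$, at least $\gamma-1$ checks are.

**Case 1: $\gamma\ge5$.** Let $M_j$ count the checks adjacent to $E$ or to a listed variable with $\tau\le j$. Then $M_1\le\gamma t$. Two checks have at most one common neighbor, so for $j<\ell$ fact $(*)$ gives
$$M_{j+1}\le M_j+\gamma\binom{M_j}{2}\le\gamma M_j^2 .$$
Hence $\gamma M_\ell\le(\gamma^2t)^{2^{\ell-1}}=K$. Put $M=K/\gamma$. Each variable with $\tau>\ell$ has at most one new check. If $|T|\ge M$, then $E$ and the first $M-|E|$ listed variables form a set of size $M$ with at most $M_\ell+M\le2M$ neighbors, contrary to expansion. So $|T|<M$.

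Now remove the variables of $T$ one at a time, always choosing one that has a check with no other remaining neighbor. The resulting singletons satisfy Lemma 3, and $\ell+M\le K$.

**Case 2: $\gamma=4$.** Call a listed variable *dense* if it has at least three old checks, and *ordinary* otherwise. For each old check of $v$ outside $\mathcal N(E)$, call the first listed variable adjacent to it a *parent* of $v$. By $(*)$, an ordinary variable has $\tau\le\ell$, exactly two new checks, and at most two parents, each with smaller $\tau$.

Let $X$ be the closure of the first $d$ dense variables under taking parents. Parents come earlier in the list, so $X$ contains no further dense variable. From an ordinary variable, at most $2^{\ell-1}-1$ variables, itself included, are reached through chains of ordinary parents. A dense variable has at most four parents. Therefore $|X|\le d(2^{\ell+1}-3)$, and for $d\le2t$ we get
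$$|E\cup X|\le t+2t(2^{\ell+1}-3)=K-5t .$$
Every check of $\mathcal N(X)\setminus\mathcal N(E)$ is a new check of a member of $X$. Hence
$$|\mathcal N(E\cup X)|\le4|E|+2|X|-d .$$
For $d=2|E|$ this contradicts expansion. So there are fewer than $2|E|$ dense variables, and we let $X$ be the closure of all of them.

Every variable $v$ of $Y=T\setminus(E\cup X)$ is ordinary. Let $c_v$ be one of its new checks. Any other neighbor $w\in T$ of $c_v$ is a listed variable with parent $v$. Since $X$ is closed, $w\in Y$, and so $\tau(w)>\tau(v)$.

We may thus begin the partition with the members of $Y$ having $\tau=\ell,\ell-1,\dots,2$, in that order. We continue by removing $E\cup X$ one variable at a time, as in Case 1. There are at most $\ell-1+K-5t$ classes. Since $2\ell<5t$, Lemma 3 gives correct decisions within $K$ iterations. ∎

For $\gamma=4$, the ratio $5/2$ in (2) is the one required in [5]. Here it is imposed only on sets no larger than the error pattern, and ratio $2$ suffices beyond. The price is the large range $K$. By Theorem 2(c), the least range that guarantees correction of all traceable patterns is $2^{\Theta(t)}$ when $\gamma=4$. We do not know whether a much smaller range suffices once (2) is assumed.

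## IV. Guaranteed weight-three error correction

For three errors, decoder $\mathcal A$ needs no condition on sets of more than six variables.

**Theorem 3.** *On a column-weight-four Tanner graph with no 4-cycles that satisfies $4\to11$ and $6\to14$, decoder $\mathcal A$ corrects up to three errors in three iterations. No symmetric decoder gives this guarantee in two iterations. None gives it in any number of iterations if $11$ is replaced by $10$, or $14$ by $13$.*

*Proof of sufficiency.* Let $u(v)$ be the number of unsatisfied checks of $v$. A check is *private* if it has one erroneous neighbor, *shared* if it has more, and *outer* if it has none. A correct variable has at most one check in common with each error, so it has $u\le3$. A correct variable with $u=k$ is of *type $k$*. Two variables, each of type 2 or 3, are *partners* if they have a common outer check.

With $0,1,2,3$ negative inputs, $\omega_2$ equals $S,S,W,W$ respectively. Hence $\varpi_2(c,v)$ has sign $\sigma_c$. It is weak exactly when $c$ has a neighbor $w\ne v$ with $u(w)\ge2$ (for satisfied $c$) or $u(w)\ge3$ (for unsatisfied $c$). The third iteration follows this table.

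| Inputs, in any order | $\omega_3$ |
|---|---|
| at most one negative; $(-W,-W,W)$; $(-W,-W,S)$; $(-S,-W,S)$ | $S$ |
| $(-S,-W,W)$; $(-S,-S,S)$; $(-W,-W,-W)$ | $W$ |
| $(-S,-S,W)$; $(-S,-W,-W)$; $(-S,-S,-W)$ | $-W$ |
| $(-S,-S,-S)$ | $-S$ |

A variable is flipped exactly when its messages $\varpi_3$ include three copies of $-S$, or are $(-S,-S,-W,\pm W)$. In particular, a flip requires three negative messages, two of them strong.

**Case 1: every error has $u\ge3$.** This covers $|E|\le2$, and three errors with at most one shared check. In iteration 2, a correct variable receives $-W$ from each of its unsatisfied checks. So in iteration 3 correct variables send $S$, except that a type-3 variable sends $W$ to its outer check. Each error has at least three private checks, receives $-S$ from them, and is flipped.

Suppose that a correct $v$ is flipped. Outer checks send positive messages, so $v$ has three checks in $\mathcal N(E)$. These must be private checks of three different errors. Some error $r$ has $u(r)=4$. Such an error does not send $S$ in iteration 3, so its check does not send $-S$ to $v$. The other errors $p,q$ must therefore have $u=3$, and they share a check. Also $v$ receives exactly two messages $-S$, so its outer check sends a weak message. That check has a second type-3 neighbor $v'$. Now $\{p,q,v,v'\}$ has at most $7+2+1=10$ neighbors, contradicting $4\to11$.

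**Case 2: the errors form a path $p,q,r$.** There are two shared checks, $u(p)=u(r)=3$, $u(q)=2$ and $|\mathcal N(E)|=10$. A type-3 variable has one outer check, and a type-2 variable has two. We use the following fact.

$(**)$ There are at most two type-3 variables, and if there are two, neither has a partner.

Indeed, three type-3 variables together with $E$ have at most 13 neighbors. So do two type-3 variables, a type-2 partner of one of them, and $E$. Two type-3 partners together with $p,q$ have at most 10 neighbors.

In iteration 2, correct variables receive $-W$ from the private checks of $p$ and $r$. An error receives $W$ from each of its shared checks. From a private check it receives $-W$ if that check has a type-3 neighbor, and $-S$ otherwise. The table and $(**)$ now give the following for iteration 3.

- A correct variable never sends $-S$. It sends $-W$ only if it is of type 3, and then only to its outer check.
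- Correct variables send $S$ to the checks of $\mathcal N(E)$, except that a type-3 variable with a partner sends $W$ to the checks it has in common with $p$ and $r$.
- Each of $p,r$ sends a negative message to its shared check.

So $q$ receives $-S$ twice and two further negative messages, and is flipped. The error $p$ receives $-S$ three times unless some type-3 variable has a partner. In that event there is exactly one type-3 variable. Then $q$ sends $W$ to the shared check, from inputs $(-S,-W,W)$, and $p$ receives $(-S,-S,-W,W)$. Thus $p$ is flipped, and likewise $r$.

Consider which checks can send $-S$ to a correct variable $v$ in iteration 3. An outer check cannot. Neither can the check shared by $p$ and $q$: if $p$ sends it a strong message, there is no type-3 variable, and then $q$ sends it $-W$. A private check of $p$ can do so only if $p$ sends it $S$, which requires type-3 neighbors on both other private checks of $p$. The same statements hold for $r$.

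If $v$ is flipped, at most one of its messages $-S$ comes from a check of $q$, so another comes from a private check of $p$ or $r$. Hence there are two type-3 variables, and $v$ is neither of them. So $v$ is of type 2, and its third negative message comes from an outer check. This makes $v$ a partner of a type-3 variable, contradicting $(**)$.

**Case 3: the errors form a triangle.** There are three shared checks, and $|\mathcal N(E)|=9$. By $4\to11$ there is no type-3 variable. A type-2 variable has two outer checks. It has at most one partner, since together with two partners and $E$ it would have at most $9+4=13$ neighbors.

In iteration 2, private checks send $-S$ and shared checks send $W$. In iteration 3, all variables send $S$ to private checks. Shared checks receive $-W$ from errors and $S$ from correct variables. Each error therefore receives $(-S,-S,-W,-W)$ and is flipped.

No variable sends $-S$, so only private checks do. A flipped correct variable $v$ would thus be of type 2 and receive a negative message from an outer check $c$. Some partner $v'$ then sends $-W$ to $c$, from inputs $(-S,-S,W)$. So $v'$ has a partner on its other outer check. This partner is not $v$, as there are no 4-cycles. Hence $v'$ has two partners, a contradiction. ∎

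The hypotheses of Theorem 3 are strictly weaker than (1). For example, take the vertices of $K_{4,4}$ as variables and its edges as checks, and join a ninth variable to the four checks of a perfect matching. This graph has no 4-cycles and satisfies $4\to11$ and $6\to14$, but its nine variables have only 16 neighbors. Unlike the decoder in the theorem of [7], however, $\mathcal A$ changes its channel weight from one iteration to the next.

## V. Asymptotic analysis

If there are $m$ checks and no 4-cycles, counting pairs of checks bounds the length:
$$n\le\frac{m(m-1)}{\gamma(\gamma-1)}. \tag{3}$$
Equality means that the neighborhoods of the variables form a Steiner system: every pair of checks lies in exactly one of them. The design rate $1-m/n$ is then as high as girth six permits. Call $m$ *admissible* if $\gamma-1$ divides $m-1$ and $\gamma(\gamma-1)$ divides $m(m-1)$.

Delcourt and Postle [16, Theorem 1.6] proved the following. For fixed $\gamma\ge3$ and $g$, and all sufficiently large admissible $m$, there is a Steiner system with $m$ points and blocks of size $\gamma$ in which any $s$ blocks, $2\le s\le g$, cover at least $(\gamma-2)s+3$ points.

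**Corollary 1.** *Let $\gamma=4$ and $t=5$, or let $\gamma\ge5$ and $t\ge3$. For every sufficiently large admissible $m$, there is a code of column weight $\gamma$ and girth six attaining (3) on which $\mathcal B_t$ corrects every set of at most $t$ errors. The number of iterations does not depend on $m$.*

*Proof.* Take $g=K$ as in Theorem 1. The number $(\gamma-2)s+3$ always exceeds $\gamma s/2$. It exceeds $(\gamma+1)s/2$ when $\gamma\ge5$, and when $\gamma=4$ and $s\le5$. ∎

For each fixed $s\ge2$, a large Steiner system contains $s$ blocks on at most $(\gamma-2)s+3$ points (see [16]). As $s$ grows, the expansion factor of such sets tends to at most $1/2$ for $\gamma=4$ and $3/5$ for $\gamma=5$. Both are below the factors required in [2], [4], [5]. For $\gamma=4$, Theorem 2(b) shows that the conditions $s\to2s+3$ cannot guarantee six errors, however far they are imposed.

## VI. Conclusion

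For $\gamma\ge4$, on graphs without 4-cycles where sets of up to $K$ variables expand by more than $\gamma/2$, with $K$ as in Theorem 1, traceability decides whether a configuration of at most $t$ errors can be guaranteed correctable by a symmetric decoder. When it can, two bits per message suffice. For column weight four, this raises the guarantee from three errors to five at the highest design rate that girth six allows, for large admissible numbers of checks. Three errors in three iterations need only $4\to11$ and $6\to14$. It remains open whether comparably short lists of conditions suffice for four and five errors, and whether rules independent of the iteration can achieve Theorem 1.

## Appendix

In several examples we turn a simple graph of maximum degree at most four into a Tanner graph. Vertices become variables, edges become checks, and checks of degree one complete each variable to degree four. Then $s$ vertices spanning $e$ edges have $4s-e$ neighbors.

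### Necessity of traceability: Theorem 2(a)

Assume $K\ge2$. Let $R=\bigcup_iR_i$, and let $F\neq\emptyset$ be the set of errors in no layer. Each member of $F$ has at most one check in $R$. The checks of $\mathcal N(F)\setminus R$ are satisfied and have all their neighbors in $F$. Let $B$ be the subgraph on $F$ and these checks.

Every finite graph has finite covers of arbitrarily large girth. Take a cover $\tilde B$ of $B$ with girth greater than $2K$, and add it disjointly to the configuration. Join each lift of $v\in F$ to the check of $v$ in $R$, if there is one. All lifts are received correctly.

There are no 4-cycles. A lift has at most one check in the original configuration, and two lifts have at most one common check in $\tilde B$. If they have one, they lie over distinct variables with a common check in $B$, and so have no common check in $R$.

Any $b$ lifts, $1\le b\le K$, span with their checks in $\tilde B$ a forest having at least $(\gamma-1)b$ edges. They therefore have at least $(\gamma-2)b+1>\gamma b/2$ checks in $\tilde B$. None of these checks is adjacent to $E$, so the whole graph is $K$-expanding.

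Give each node of $B$ a color shared only with its lifts, and every other node its own color. This coloring is equitable, and Lemma 1 applies. ∎

### Necessity of $4\to11$, $5\to13$ and $6\to16$: Theorem 2(b)

Assume $K\ge6$. Apply the preceding construction to $K_4$, to the wheel with four spokes, and to $K_{3,3}$, with all vertices in error. These configurations have 10, 12 and 15 checks. Each error has at most one unsatisfied check, so $F=E$ and $R=U$.

In all three graphs, a proper subset of $s\ge2$ vertices spans at most $2s-3$ edges, and so does the whole of $K_{3,3}$. It is therefore enough to show that a set of size $s$, $2\le s\le K$, containing $b\ge1$ lifts has at least $2s+3$ neighbors.

The lifts have at least $2b+1+b'$ checks in $\tilde B$, where $b'$ counts the lifts with no check in $U$. If the set contains $a\ge1$ errors, these supply at least $2a+2$ more checks. If it consists of lifts of at least two different variables, then $b'$ plus the number of its checks in $U$ is at least two. If it consists of lifts of one variable, it has at least $3b+1\ge2b+3$ neighbors. ∎

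### Necessity of an exponential range: Theorem 2(c)

Put $h=\lfloor(t-2)/4\rfloor$, $K=\lceil2^{t/5}\rceil$ and $k=K+t$.

*The graph.* Begin with a set $P_0$ of eight checks. For $i=1,\dots,h$, let $V_i$ contain one variable for each pair of checks in $P_{i-1}$ with no common neighbor in $V_{i-1}$ (every pair, when $i=1$). Join the variable to its pair and to two new checks, a left one and a right one, which it *owns*. These new checks form $P_i$.

We have $|P_1|=56$ and $|P_{i+1}|=|P_i|(|P_i|-2)$ for $i\ge1$. So $\nu=|V_h|$ is divisible by four, $\nu\ge2^{2^h}$, and there are at most $4\nu$ checks.

Put in $E$ four variables of $V_1$ whose pairs partition $P_0$. Given the four errors in $V_i$, $i<h$, split their left checks into two pairs and their right checks into two pairs. Put the corresponding four variables of $V_{i+1}$ in $E$.

Finally, add *terminal* variables. One is joined to the four left checks of the errors in $V_h$, and one to their four right checks; both belong to $E$. Partition the remaining left checks of $P_h$ uniformly at random into quadruples, and independently do the same for the right checks. Join a correct terminal to each quadruple.

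There are no 4-cycles, $|E|=4h+2\le t$, $U=P_0$, and $E$ is traceable. The sets $P_i$, the sets $V_i$ and the set of terminals form an equitable coloring. By Lemma 1, it remains to show that the graph is $K$-expanding with positive probability.

*Expansion.* Call a check of $\mathcal N(X)$ *loose* if no member of $X$ owns it. Then
$$f(X):=|\mathcal N(X)|-2|X|=\#\{\text{loose checks}\}-2\,\#\{\text{terminals in }X\}.$$

Suppose first that $X\neq\emptyset$ has no correct terminal. If it has no terminal at all, a variable in its lowest layer has loose checks, so $f(X)>0$. Otherwise, use the eight check-disjoint paths that descend through $E$ from the checks of its terminals to $P_0$. Each such path starting in $\mathcal N(X)$ contains a loose check. This gives four loose checks per terminal, and again $f(X)>0$.

Now suppose $1\le|X|\le K$ and $f(X)\le0$. Then $X$ has $z\ge1$ correct terminals. The function $f$ is submodular, $f(E)=4$ and $f(X\cap E)\ge0$. Hence $Y=X\cup E$ satisfies $|Y|\le k$ and $f(Y)\le4$. It has at most $8+2z$ loose checks, and so at most $2z$ outside $P_0$.

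There are at most $(4\nu)^{2z}$ choices for the latter checks. Given them, describe $Y$ layer by layer, terminals last. Each variable is specified by two or four checks that are loose or are owned by variables already specified. At most $2k+8\le4k$ checks are available at each step, so there are at most $(4k)^{4k}$ descriptions.

For large $t$, the probability that $z\le k$ prescribed quadruples all occur in the random partitions is at most $\binom{\nu-4k-1}{3}^{-z}\le(4/\nu)^{3z}$. Expansion therefore fails with probability at most
$$(4k)^{4k}\sum_{z\ge1}(1024/\nu)^z .$$
This tends to zero, because $\log_2\nu\ge2^{(t-5)/4}$ while $k\log k=O(t\,2^{t/5})$. ∎

### Necessity of $4\to11$ in Theorem 3

Two disjoint copies of $K_5$ give a Tanner graph satisfying $4\to10$ and $6\to14$. Three variables of one copy have the same syndrome as the other two, so the two patterns cannot both be corrected. ∎

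### Necessity of $6\to14$ in Theorem 3

Take six *central* checks $a_i,b_i$, with $i\in\mathbb Z_3$, and twelve variables joined to them as follows:
$$\alpha_i:\{a_{i+1},a_{i+2}\},\qquad \beta_i:\{b_{i+1},b_{i+2}\},\qquad \rho_i:\{a_i,b_i\},\qquad \mu_i:\{a_i,b_{i+1}\}.$$
Add a check of degree two, called a *link*, between consecutive variables of each of the cycles
$$(\mu_0,\mu_1,\mu_2),\qquad(\alpha_0,\rho_0,\beta_0,\alpha_1,\rho_1,\beta_1,\alpha_2,\rho_2,\beta_2).$$
The twelve central pairs are distinct, and linked variables have disjoint pairs. So there are no 4-cycles.

The ends of the links $\alpha_i\rho_i$, $\rho_i\beta_i$, $\beta_i\alpha_{i+1}$ and $\mu_i\mu_{i+1}$ miss the central pairs $\{b_{i+1},b_{i+2}\}$, $\{a_{i+1},a_{i+2}\}$, $\{a_{i+1},b_i\}$ and $\{a_{i+2},b_i\}$, respectively. These pairs are all different, so the ends of any two links cover at least five central checks. The short cycle covers all six, as do any four consecutive variables of the long cycle.

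Thus four variables spanning at most one, exactly two, or three links have at least $7+4$, $6+5$, or $5+6$ neighbors, respectively. This proves $4\to11$.

Six variables cover at least five central checks, since any four central checks contain an unused pair $\{a_i,b_{i+2}\}$. If they span at most four links, they have at least $8+5$ neighbors. Otherwise they span five links, and contain the short cycle or six consecutive variables of the long one. They then have $7+6$ neighbors. This proves $6\to13$.

For $E=\{\mu_0,\mu_1,\mu_2\}$, the unsatisfied checks are the central ones, and each has degree four. The variables, the central checks and the links form an equitable coloring, so Lemma 1 applies. ∎

### Necessity of three iterations in Theorem 3

Form a simple graph with two components. The first has a path $p,q,r$, a vertex $x$ adjacent to all three, and a vertex $y$ adjacent to $p,r,x$. The second has a path $p',q',r'$, two vertices adjacent to all three, and one vertex adjacent to $p',r'$. Attach leaves until these eleven vertices have degree four. There is no $K_4$, and six vertices span at most ten edges. So the Tanner graph satisfies $4\to11$ and $6\to14$.

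Consider the patterns $\{p,q,r\}$ and $\{p',q',r'\}$. All checks of the eleven variables have degree two, so the first messages they send depend only on their syndrome bits. Neither pattern is corrected at iteration 1, because in each an error and a correct variable both have $u=3$.

Now compare $x$ under the first pattern with $p'$ under the second. Each has three unsatisfied checks, whose other neighbors have $u=3,3,2$, and one satisfied check, whose other neighbor has $u=2$. They therefore receive the same messages at iteration 2. But $x$ must be kept and $p'$ must be flipped. ∎

## References

[1] R. G. Gallager, *Low-Density Parity-Check Codes*. MIT Press, 1963.

[2] M. Sipser and D. A. Spielman, "Expander codes," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[3] D. Burshtein and G. Miller, "Expander graph arguments for message-passing algorithms," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

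[4] J. Feldman, T. Malkin, R. A. Servedio, C. Stein and M. J. Wainwright, "LP decoding corrects a constant fraction of errors," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[5] M. Viderman, "Linear-time decoding of regular expander codes," *ACM Trans. Comput. Theory*, vol. 5, 2013; ECCC TR11-058.

[6] S. K. Chilappagari, A. R. Krishnan, B. Vasic and M. W. Marcellin, "Low-density parity-check codes which can correct three errors under iterative decoding," arXiv:0810.1105.

[7] L. Sassatelli, S. K. Chilappagari, B. Vasic and D. Declercq, "Two-bit message passing decoders for LDPC codes over the binary symmetric channel," arXiv:0901.2090.

[8] D. Declercq, B. Vasic, S. K. Planjery and E. Li, "Finite alphabet iterative decoders, Part II: Improved guaranteed error correction of LDPC codes via iterative decoder diversity," arXiv:1207.4807.

[9] D. V. Nguyen, B. Vasic and M. W. Marcellin, "Two-bit bit flipping decoding of LDPC codes," arXiv:1103.0801.

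[10] T. J. Richardson and R. L. Urbanke, "The capacity of low-density parity-check codes under message-passing decoding," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[11] C. Di, D. Proietti, I. E. Telatar, T. J. Richardson and R. L. Urbanke, "Finite-length analysis of low-density parity-check codes on the binary erasure channel," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[12] D. Angluin, "Local and global properties in networks of processors," *Proc. STOC*, 1980.

[13] R. Koetter and P. O. Vontobel, "Graph-covers and iterative decoding of finite length codes," *Proc. Int. Symp. Turbo Codes and Related Topics*, 2003.

[14] G. Fregona, M. C. Löbl, B. J. Brown, M. J. Kastoryano and S. Paesani, "Dealing with low-weight errors that lead BP OSD to fail," arXiv:2610.30305.

[15] D. Chytas, N. Raveendran and B. Vasić, "Temporal degeneracy limits message passing decoding of QLDPC codes under repeated noisy syndrome measurements," arXiv:2610.31877.

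[16] M. Delcourt and L. Postle, "Proof of the high girth existence conjecture via refined absorption," arXiv:2402.17856.
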